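\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ut}{\underline{t}}
\newcommand{\us}{\underline{s}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Scaling Limits of Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Cont, Rossier and Xu (2021) studied residual networks whose weights are the increments of an It\^o process plus a rescaled trend. They showed that, as the depth grows, the hidden state converges uniformly in $L^2$ to the solution of a stochastic differential equation or of a linear ordinary differential equation. We give a short, self-contained proof which treats both limits at once. It\^o's formula, applied to the activation function within each layer, shows that the network solves an exact integral equation of the same form as the limiting one. One stopping time and one application of Gr\"onwall's lemma then give convergence. The argument also weakens the hypotheses: the activation need only be of class $\CC^2$, the coefficients need not be H\"older continuous, and the moment condition on the limit becomes a conclusion.
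\end{abstract}

\section{Introduction}

In a residual network (ResNet) \cite{HZRS}, each layer adds a nonlinear correction to the state it receives. We consider the fully-connected network of width $d$ and depth $L$ given by
\begin{equation}\label{eq:resnet}
h^{(L)}_0=x\in\R^d,\qquad
h^{(L)}_{k+1}=h^{(L)}_k+L^{-\alpha}\,\sigma\big(A^{(L)}_kh^{(L)}_k+b^{(L)}_k\big),\qquad k=0,\dots,L-1,
\end{equation}
where the activation $\sigma\colon\R\to\R$ acts on each coordinate. On the basis of experiments with trained networks, Cohen, Cont, Rossier and Xu \cite{CCRX} modeled the weights as a trend plus a noise:
\begin{equation}\label{eq:weights}
A^{(L)}_k=L^{-\beta}\overline A_{k/L}+W^A_{(k+1)/L}-W^A_{k/L},\qquad
b^{(L)}_k=L^{-\beta}\overline b_{k/L}+W^b_{(k+1)/L}-W^b_{k/L},
\end{equation}
with It\^o processes $W^A$ and $W^b$. Their main theorem \cite[Theorem 4.4]{CCRX} identifies the limit of the hidden state as $L\to\infty$. The limit solves a stochastic differential equation (SDE) if $\alpha=0$ and $\beta\ge1$, and a linear ordinary differential equation (ODE) if $0<\alpha<1$ and $\alpha+\beta=1$. The two difficulties are that \eqref{eq:resnet} is not the Euler scheme of the limiting equation, and that the SDE has a random drift which is quadratic in the state.

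\subsection{Connection to previous work}

The only proofs of this theorem that we know are those of \cite[Appendix E]{CCRX} and of its companion paper \cite{CRX}. Both adapt the method of Higham, Mao and Stuart \cite{HMS}, with additional estimates on the gap between the network and an Euler scheme. Before them, Peluchetti and Favaro \cite{PF} had obtained convergence in law for Brownian weights. Depth limits for other residual blocks, in which a random matrix multiplies the output of the activation, are studied in \cite{Hayou,MFBV,BNP}.

General convergence theorems are also available, such as the stability theory of Kurtz and Protter \cite{KP} and, for SDEs with non-random coefficients, the result on consistent one-step schemes in \cite[Theorem 3.3]{HJ15}. A proof along these lines would still have to verify consistency, and would delegate the stability estimate to the cited theorem. We use neither result.

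The devices that we do use have precedents. The interpolated pre-activation, and the idea of applying It\^o's formula to it, appear in the informal derivation of \cite[Section 4.2]{CCRX}. There they serve to predict the limit, while the proof proceeds by Taylor expansion. Writing a scheme with nonlinear increments exactly as an It\^o process is a known technique for tamed Euler methods; see Hutzenthaler and Jentzen \cite[Section 3.1]{HJ20} and Hutzenthaler and Kisker \cite[Lemma 2.1]{HK}. Stopping when the error itself reaches a threshold is classical for Euler schemes; see Gy\"ongy \cite{Gyongy}. Proving convergence in probability first and using moment bounds afterwards is the approach of \cite{HJ15}, among others.

\subsection{Our contributions}

We show that these devices, used together, make most of the existing proof unnecessary. The main observation is that the It\^o identity should not be expanded. It already has the form of the limiting equation, so the piecewise constant hidden state can be compared directly with the limit. Table~\ref{tab:comparison} lists the steps that are removed.

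\begin{table}[ht]
\centering
\caption{Steps of the original proof and their counterparts here.}\label{tab:comparison}
\smallskip
\small
\begin{tabular}{p{0.52\textwidth}p{0.40\textwidth}}
\toprule
\textbf{Proof in \cite[Appendix E]{CCRX}} & \textbf{This proof}\\
\midrule
Third-order expansion, with a residual split into four sums that are estimated separately & One exact identity, with no sum of residuals\\[3pt]
H\"older estimates for coefficients frozen at grid points & The coefficients of the noise are never frozen\\[3pt]
A second interpolation of the network, its moment bound, and two bounds on its distance to the first & Direct comparison of the hidden state with the limit\\[3pt]
Doob and Burkholder--Davis--Gundy inequalities & Markov's inequality at a stopping time\\[3pt]
A separate proof without noise, and other exponents by analogy with $(\alpha,\beta)=(0,1)$ & One argument for all cases\\
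\bottomrule
\end{tabular}
\end{table}

Apart from elementary measure theory, the proof relies only on It\^o's formula, the It\^o isometry and Gr\"onwall's lemma. It is given in full in Appendix~\ref{app:proofs}.

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $[\cdot,\cdot]$ for quadratic covariation. Coordinates are written as superscripts. For $y\in\R^d$, the vector $\widehat y\in\R^{d+1}$ is $y$ with a last coordinate $1$ appended, so that $Ay+b=(A\,|\,b)\,\widehat y$. Time ranges over $[0,1]$, the grid points are $t_k=k/L$, and $\ut=\floor{tL}/L$.

\section{Deep Network Limit}\label{sec:limit}

\subsection{Setup and assumptions}

We work on a filtered probability space $(\Omega,\FF,(\FF_t),\PP)$, augmented if necessary so as to satisfy the usual conditions. Weights and biases are collected in the $d\times(d+1)$ matrices
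\[
W_t=(W^A_t\,|\,W^b_t),\qquad \Theta_t=(\overline A_t\,|\,\overline b_t).
\]

\begin{assumption}[Weights]\label{ass:weights}
The trend $\Theta$ is continuous and adapted, for example deterministic. The noise has the form $W_t=\int_0^tU_s\,\dd s+V_t$, where $V$ is a continuous martingale with $V_0=0$ and $\dd[V^{ij},V^{lm}]_t=\Sigma^{ijlm}_t\,\dd t$. The processes $U$ and $\Sigma$ are progressively measurable, and their entries are bounded in absolute value by a constant $C_1$.
\end{assumption}

For $i=1,\dots,d$ and $y\in\R^d$, set
\begin{equation}\label{eq:Q}
Q^i(t,y)=\sum_{j,m=1}^{d+1}\Sigma^{ijim}_t\,\widehat y^{\,j}\,\widehat y^{\,m}.
\end{equation}
This is the rate of quadratic variation of $(W_t\widehat y)^i$. If the Brownian motions driving $W^A$ and $W^b$ are independent, as is implicit in \cite{CCRX}, the terms mixing $W^A$ and $W^b$ vanish and \eqref{eq:Q} is the function $Q$ of that paper.

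\begin{assumption}[Activation function]\label{ass:activation}
$\sigma\in\CC^2(\R,\R)$, with $\sigma(0)=0$ and $\sigma'(0)=1$.
\end{assumption}

The last assumption is needed only for convergence in $L^2$.

\begin{assumption}[Moment bound]\label{ass:moment}
For some $p>2$, we have $C_0:=\sup_L\E\big[\max_{0\le k\le L}\norm{h^{(L)}_k}^p\big]<\infty$.
\end{assumption}

These three assumptions follow, respectively, from the standing Assumptions E.1, 4.2 and E.3 of \cite{CCRX}. The latter require in addition that $U$, $\Sigma$ and $\Theta$ be H\"older continuous, that $\sigma$ be of class $\CC^3$ with $\sigma'''$ bounded, and that $p>4$.

Throughout, the exponents satisfy $\alpha\ge0$, $\beta>0$ and $\alpha+\beta\ge1$. This range contains both regimes, and ensures that
\[
\delta_L:=L^{-\alpha}\longrightarrow\delta:=\one_{\alpha=0},\qquad
\gamma_L:=L^{1-\alpha-\beta}\longrightarrow\gamma:=\one_{\alpha+\beta=1},\qquad \delta_L,\gamma_L\in(0,1].
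\]

\subsection{Informal derivation of the limit}

Let the weights of layer $k$ build up gradually during $[t_k,t_{k+1}]$, while the input $h^{(L)}_k$ of the layer stays fixed. The pre-activation is then an It\^o process $M$ started from $0$, and the output of the layer evolves according to
\[
\dd\big(\delta_L\sigma(M^i_t)\big)=\delta_L\,\sigma'(M^i_t)\,\dd M^i_t+\tfrac12\delta_L\,\sigma''(M^i_t)\,Q^i\big(t,h^{(L)}_k\big)\,\dd t .
\]
Since $M$ restarts from $0$ at every layer, it remains small. Replacing $\sigma'(M^i_t)$ by $1$ and $\sigma''(M^i_t)$ by $\sigma''(0)$ suggests the equation
\begin{equation}\label{eq:limit}
\dd H_t=\delta\,\dd W_t\,\widehat H_t+\Big(\gamma\,\Theta_t\widehat H_t+\tfrac12\delta\,\sigma''(0)\,Q(t,H_t)\Big)\dd t,\qquad H_0=x .
\end{equation}
The replacement takes place inside the integrals. Hence the continuity of $\sigma'$ and $\sigma''$ will suffice to justify it, and no local error has to be summed over the layers.

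\subsection{Statement of the results}

As in \cite{CCRX}, we take as given a solution $H$ of the limiting equation, meaning a continuous adapted process which satisfies \eqref{eq:limit} on $[0,1]$. The error of the network of depth $L$ is
\[
e_L=\sup_{0\le t\le1}\norm{h^{(L)}_{\floor{tL}}-H_t}.
\]

\begin{theorem}[Convergence in probability]\label{thm:prob}
Under Assumptions \ref{ass:weights} and \ref{ass:activation}, $e_L\to0$ in probability as $L\to\infty$.
\end{theorem}

If $W\equiv0$ and $\Theta$ is deterministic, then $e_L$ is a deterministic sequence, which therefore tends to $0$. This recovers the noiseless result \cite[Theorem 4.3]{CCRX}. The next statement contains the main theorem \cite[Theorem 4.4]{CCRX}.

\begin{theorem}[Uniform convergence in $L^2$]\label{thm:main}
Under Assumptions \ref{ass:weights}, \ref{ass:activation} and \ref{ass:moment}, we have $\E[\sup_t\norm{H_t}^p]\le C_0$ and
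\[
\lim_{L\to\infty}\E\Big[\sup_{0\le t\le1}\norm{h^{(L)}_{\floor{tL}}-H_t}^2\Big]=0 .
\]
In particular, this holds in the following two cases.

\smallskip
\noindent\underline{\emph{Diffusive limit:} $\alpha=0$ and $\beta\ge1$.} Equation \eqref{eq:limit} reads
\[
\dd H_t=\dd W^A_t\,H_t+\dd W^b_t+\tfrac12\sigma''(0)\,Q(t,H_t)\,\dd t+\one_{\beta=1}\big(\overline A_tH_t+\overline b_t\big)\dd t,\qquad H_0=x .
\]
\underline{\emph{ODE limit:} $0<\alpha<1$ and $\alpha+\beta=1$.} Equation \eqref{eq:limit} reads
\[
\frac{\dd H_t}{\dd t}=\overline A_tH_t+\overline b_t,\qquad H_0=x .
\]
\end{theorem}

To prove Theorem~\ref{thm:prob}, we subtract \eqref{eq:limit} from the exact equation of the network and stop no later than the first time the error exceeds $\varepsilon$. Until then, a bound on $H$ is also a bound on the network, so the quadratic drift behaves as a Lipschitz one. Moreover, the value of the error at that single time controls the probability that it ever exceeds $\varepsilon$. Theorem~\ref{thm:main} then follows from H\"older's inequality.

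\subsection{Remarks on the results}

In the diffusive case, \cite{CCRX} assumes that $\sup_t\norm{H_t}$ has a finite moment of some order greater than $2$. Theorem~\ref{thm:main} shows that this condition is redundant.

By contrast, the moment bound on the network cannot be dropped, either here or in \cite{CCRX}. The following example uses the divergence mechanism of Hutzenthaler, Jentzen and Kloeden \cite{HJK}. Take $d=1$, $x=2$, $\sigma(u)=u+u^3$ and $\Theta\equiv0$, and let $W^A$ and $W^b$ be independent standard Brownian motions. In the two regimes, $H$ either solves $\dd H=H\,\dd W^A+\dd W^b$ or is constant, so $\sup_t\abs{H_t}$ has moments of all orders. The event that all $2L$ increments of $W^A$ and $W^b$ exceed $L$ has probability at least $\exp(-cL^4)$ for some constant $c$. On this event $h^{(L)}_{k+1}\ge(h^{(L)}_k)^3$ for every $k$. Hence $\E[(h^{(L)}_L)^2]\ge4^{3^L}\exp(-cL^4)\to\infty$, and convergence in $L^2$ fails, although Theorem~\ref{thm:prob} applies.

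\section{Conclusion}

A residual network with It\^o weights solves its own limiting equation, up to a small change in the integrands and one small boundary term. Its convergence therefore follows from the same stopping and Gr\"onwall argument that proves pathwise uniqueness for that equation. This yields the SDE and ODE limits of \cite{CCRX} together, under weaker assumptions. The proof uses two derivatives of $\sigma$, so, like the original theorem, it does not cover the ReLU activation.

\appendix

\section{Proofs of the Results in Section \ref{sec:limit}}\label{app:proofs}

\subsection{Setup}

We omit the superscript $(L)$. Define the hidden state, the partial weights and the partial pre-activation at time $t$ by
\[
Y_t=h_{\floor{tL}},\qquad
N_t=W_t-W_{\ut}+L^{1-\beta}(t-\ut)\,\Theta_{\ut},\qquad
M_t=N_t\widehat Y_t .
\]
These processes are adapted and right-continuous. They are continuous away from the grid points, and $N$ and $M$ vanish at the grid points. Since the paths of $W$ are uniformly continuous and $\beta>0$,
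\begin{equation}\label{eq:omega}
\omega_L:=\sup_t\norm{N_t}\le\sup_t\norm{W_t-W_{\ut}}+L^{-\beta}\sup_t\norm{\Theta_t}\longrightarrow0\qquad\text{almost surely.}
\end{equation}

\begin{lemma}[Exact equation for the network]\label{lem:exact}
Almost surely, for all $t\in[0,1]$ and $i=1,\dots,d$,
\begin{equation}\label{eq:exact}
\begin{aligned}
Y^i_t+\delta_L\sigma(M^i_t)=x^i&+\sum_{j=1}^{d+1}\int_0^t\delta_L\,\sigma'(M^i_s)\,\widehat Y^j_s\,\dd W^{ij}_s\\
&+\int_0^t\Big(\gamma_L\,\sigma'(M^i_s)\,(\Theta_{\us}\widehat Y_s)^i+\tfrac12\delta_L\,\sigma''(M^i_s)\,Q^i(s,Y_s)\Big)\dd s .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
On $[t_k,t_{k+1})$, the process $Y$ equals the $\FF_{t_k}$-measurable vector $h_k$. Hence, on this interval,
\[
\dd M^i_t=\sum_{j=1}^{d+1}\widehat Y^j_t\,\dd W^{ij}_t+L^{1-\beta}(\Theta_{\ut}\widehat Y_t)^i\,\dd t,\qquad
\dd[M^i,M^i]_t=Q^i(t,Y_t)\,\dd t .
\]
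By It\^o's formula and the relation $\delta_LL^{1-\beta}=\gamma_L$, the difference between the two sides of \eqref{eq:exact} is constant on $[t_k,t_{k+1})$.

As $t\uparrow t_{k+1}$, we have $M_t\to A_kh_k+b_k$ by \eqref{eq:weights}, so the left-hand side tends to $h^i_{k+1}$ by \eqref{eq:resnet}. This is also its value at $t_{k+1}$, because $\sigma(0)=0$. Both sides are therefore continuous on $[0,1]$, and both equal $x^i$ at $t=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:prob}}

Subtracting \eqref{eq:limit} from \eqref{eq:exact} gives
\begin{equation}\label{eq:error}
Y^i_t-H^i_t=-\delta_L\sigma(M^i_t)+\sum_{j=1}^{d+1}\int_0^t\phi^{ij}_s\,\dd W^{ij}_s+\int_0^t\psi^i_s\,\dd s,
\end{equation}
where
\begin{align*}
\phi^{ij}_s&=\delta_L\,\sigma'(M^i_s)\,\widehat Y^j_s-\delta\,\widehat H^j_s,\\
\psi^i_s&=\Big(\gamma_L\,\sigma'(M^i_s)(\Theta_{\us}\widehat Y_s)^i-\gamma\,(\Theta_s\widehat H_s)^i\Big)
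+\tfrac12\Big(\delta_L\,\sigma''(M^i_s)\,Q^i(s,Y_s)-\delta\,\sigma''(0)\,Q^i(s,H_s)\Big).
\end{align*}
Fix $\varepsilon\in(0,1]$ and $R>0$, and let
\[
\tau=\inf\big\{t\in[0,1]:\ \norm{Y_t-H_t}>\varepsilon\ \text{ or }\ \norm{N_t}>1\ \text{ or }\ \norm{H_t}+\norm{\Theta_t}>R\big\},
\]
with $\tau=1$ if this set is empty. This is a stopping time, being the entry time of a right-continuous adapted process into an open set, capped at $1$. Below, $K$ denotes a constant which depends only on $R$, $d$, $C_1$ and $\sigma$, and may change from line to line.

\paragraph{Step 1: the integrands are close before $\tau$.}
For $t<\tau$ we have $\norm{Y_t}\le R+1$ and $\norm{N_t}\le1\wedge\omega_L$, so that
\[
\norm{M_t}\le r_L:=(R+2)(1\wedge\omega_L).
\]
The same bound on $M$ holds at $t=\tau$, since at every time $M$ is either zero or left-continuous. Set
\[
\eta_L=\abs{\delta_L-\delta}+\abs{\gamma_L-\gamma}+\Big(2R\wedge\sup_t\norm{\Theta_{\ut}-\Theta_t}\Big)
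+\max_{\abs{u}\le r_L}\ \sum_{n=0}^2\abs{\sigma^{(n)}(u)-\sigma^{(n)}(0)} .
\]
We have $\eta_L\le K$. Moreover, $\eta_L\to0$ almost surely, by \eqref{eq:omega} and the continuity of $\Theta$, $\sigma$, $\sigma'$ and $\sigma''$. Thus $\E[\eta_L^2]\to0$ by bounded convergence.

Each of the three differences in $\phi^{ij}_s$ and $\psi^i_s$ is a difference of two products, in the second of which a factor $\sigma'(0)=1$ may be understood. For $s<\tau$, all factors are bounded by $K$, so each difference is at most $K$ times the sum of the distances between corresponding factors. Each such distance is at most $\eta_L$ or $K\norm{Y_s-H_s}$. Here we use that $Q^i(s,\cdot)$ is a quadratic polynomial with uniformly bounded coefficients, hence bounded by $K$ and $K$-Lipschitz on the ball of radius $R+1$. Consequently,
\begin{equation}\label{eq:integrands}
\abs{\phi^{ij}_s}+\abs{\psi^i_s}\le K\big(\eta_L+\norm{Y_s-H_s}\big)\quad\text{for }s<\tau,
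\qquad
\abs{\delta_L\sigma(M^i_t)}\le\eta_L\quad\text{for }t\le\tau .
\end{equation}

\paragraph{Step 2: the error at time $\tau$ is small.}
For any bounded progressively measurable real process $g$ and any $t\le1$, the Cauchy--Schwarz inequality and the It\^o isometry give
\[
\E\Big[\Big(\int_0^tg_s\,\dd W^{ij}_s\Big)^2\Big]\le2(C_1^2+C_1)\,\E\int_0^tg_s^2\,\dd s .
\]
Evaluate \eqref{eq:error} at $t\wedge\tau$ and take second moments. Apply the last inequality with $g_s=\one_{s<\tau}\,\phi^{ij}_s$, and Cauchy--Schwarz to the integral of $\psi^i$. By \eqref{eq:integrands}, the function $f(t)=\E\big[\norm{Y_{t\wedge\tau}-H_{t\wedge\tau}}^2\big]$ satisfies
\[
f(t)\le K\,\E[\eta_L^2]+K\,\E\int_0^{t\wedge\tau}\norm{Y_s-H_s}^2\,\dd s\le K\,\E[\eta_L^2]+K\int_0^tf(s)\,\dd s .
\]
The first inequality shows that $f$ is bounded, since $\norm{Y_s-H_s}\le1$ for $s<\tau$. Gr\"onwall's lemma then yields
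\begin{equation}\label{eq:gronwall}
\E\big[\norm{Y_\tau-H_\tau}^2\big]=f(1)\le K\exp(K)\,\E[\eta_L^2]\longrightarrow0\qquad\text{as }L\to\infty .
\end{equation}

\paragraph{Step 3: the error is uniformly small.}
Let $S=\sup_t(\norm{H_t}+\norm{\Theta_t})$. This variable is almost surely finite and does not depend on $L$. On the event $\{e_L>\varepsilon,\ \omega_L\le1,\ S\le R\}$, the set defining $\tau$ is the nonempty set $\{t:\norm{Y_t-H_t}>\varepsilon\}$, so $\norm{Y_\tau-H_\tau}\ge\varepsilon$ by right-continuity. By Markov's inequality,
\[
\PP(e_L>\varepsilon)\le\varepsilon^{-2}\,\E\big[\norm{Y_\tau-H_\tau}^2\big]+\PP(\omega_L>1)+\PP(S>R).
\]
The first two terms on the right tend to $0$ as $L\to\infty$, by \eqref{eq:gronwall} and \eqref{eq:omega}. Letting then $R\to\infty$, we obtain $\PP(e_L>\varepsilon)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Theorem~\ref{thm:prob}, $\max_k\norm{h_k}\to\sup_t\norm{H_t}$ almost surely along a subsequence of depths. Fatou's lemma and Assumption~\ref{ass:moment} give $\E[\sup_t\norm{H_t}^p]\le C_0$, and hence $\E[e_L^p]\le2^pC_0$ for all $L$. For every $\varepsilon>0$, H\"older's inequality now gives
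\[
\E[e_L^2]\le\varepsilon^2+\E\big[e_L^2\,\one_{e_L>\varepsilon}\big]\le\varepsilon^2+4\,C_0^{2/p}\;\PP(e_L>\varepsilon)^{1-2/p}.
\]
The last term tends to $0$ as $L\to\infty$, by Theorem~\ref{thm:prob}. Since $\varepsilon$ is arbitrary, $\E[e_L^2]\to0$. The two displayed equations are the cases $(\delta,\gamma)=(1,\one_{\beta=1})$ and $(\delta,\gamma)=(0,1)$ of \eqref{eq:limit}. \qed

\end{document}
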